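\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathcal R}

\begin{document}

\title{Trap-Depth and Memory in Muller Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Winning a Muller game can take factorially many memory states, even on a sparse graph. Grinshpun, Phalitnonkiat, Rubin and Tarfulea associated with each Muller game a finite game in which the players alternately choose traps, and called the number of rounds needed to win it the \textit{trap-depth}. We ask how much memory it takes to turn a win in $k$ rounds into a deterministic winning strategy for the Muller game, starting anywhere in the first trap chosen. We show that $(2k)^n5^m$ states suffice on a graph with $n$ vertices and $m$ edges, whatever the winning condition. With a matching family of examples, this shows that the worst case is $\Theta(m\log(k+1))$ bits for $1\le k\le m$. For $k=1$ we show that $4^n$ states suffice regardless of the number of edges. This follows from an exact result: the least number of states of a fair scheduler for a family of sets is the number of acyclic orientations of the family.
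\end{abstract}

\maketitle

\section{Introduction}

In a Muller game two players, Red and Blue, push a token forever along the edges of a finite directed graph. Each vertex belongs to one of them, and its owner chooses the next edge. Red wins if the set of vertices visited infinitely often lies in a given family $\R$.

A winning strategy may have to remember something about the past. When the game models a synthesis problem, this memory is the state space of the controller being built. On $n$ vertices it is enough to remember the order in which the vertices were last visited, which takes $n!$ states \cite{GH82}. Dziembowski, Jurdzi\'nski and Walukiewicz \cite{DJW97} showed that $\Omega(n\log n)$ bits are sometimes necessary, even with $O(n)$ edges.

\subsubsection*{Memory and trap-depth}
Grinshpun, Phalitnonkiat, Rubin and Tarfulea \cite{GPRT14} described the winner of a Muller game without mentioning infinite plays. In their \emph{trap-depth game}, Red chooses a set in $\R$ to which she can confine the token. Within it, Blue chooses a set outside $\R$ to which he can confine the token, and so on until someone cannot move. Red wins this game exactly when she wins the Muller game from some vertex, and a winning first move consists of such vertices. The number of rounds she needs is her \emph{trap-depth}. Their paper uses this parameter to solve parity games, where no memory is needed, and gives no application of it to general Muller games.

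We ask whether a short win in the trap-depth game gives a small strategy in the Muller game. The proof in \cite{GPRT14} does not say, since it starts from a finite-memory strategy that is already given. Our answer (Theorem~\ref{main}) is that, on a graph with $n$ vertices and $m$ edges,
\begin{quote}
if the first move $X$ lets Red win the trap-depth game within $k$ rounds, then she wins the Muller game from every vertex of $X$ with $n\log_2k+O(m)$ bits of memory.
\end{quote}
There is no assumption on $\R$. Theorem~\ref{lower} gives examples with fewer than $2n$ edges that need $(1-o(1))\,n\log_2k$ bits as $k$ and $n/k$ grow. In terms of $m$ alone, the worst case is $\Theta(m\log(k+1))$ bits throughout the range $1\le k\le m$. So on graphs with $O(n)$ edges, factorial memory can only come from a long alternation of traps.

Remembering $k$ nested traps takes about $n\log_2k$ bits. The difficulty is that Red must also discover which trap Blue has settled in, and no finite part of the play reveals this. The usual tool is an ordering of the vertices by age, which is too large for us. We keep only comparisons between adjacent vertices, and we change them by a rule under which the missing comparisons never matter.

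\subsubsection*{Depth one and fair scheduling}
When $k=1$, Red wins by being fair: if one of her vertices recurs, then all its successors in $X$ should recur. Keeping an independent pointer at each vertex does this, but costs about $n\log_2n$ bits on a dense graph. We determine the exact price of fairness (Theorem~\ref{sched}):
\begin{quote}
the least number of states of a fair scheduler for a family of sets is the number of acyclic orientations of the family.
\end{quote}
For the family of all nonempty subsets of $s$ elements this number is $s!$, which recovers a theorem of Fischer and Paterson \cite{FP83}. For the successor sets of a graph it is less than $4^n$. So depth one costs $O(n)$ bits however dense the graph is. We do not know whether the dependence on $m$ can also be removed for $k\ge2$.

\section{Muller Games, Traps and Memory}

A \emph{Muller game} $G=(V,V_{\rm red},E,\R)$ consists of a finite directed graph $(V,E)$ without dead ends, a set $V_{\rm red}\subseteq V$ of \emph{red} vertices, and a family $\R\subseteq2^V$. The other vertices are \emph{blue}. A play is an infinite walk, and Red wins it if the set of vertices it visits infinitely often belongs to $\R$. We state everything for Red. The statements for Blue are symmetric.

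A \emph{strategy with state set $Q$} consists of an initial state, an update function $Q\times E\to Q$, and a function $Q\times V_{\rm red}\to V$ that chooses a successor. All our strategies are deterministic. (Requiring updates to read vertices instead of edges would multiply our upper bounds by at most $|V|$.)

A \emph{subgame} is a nonempty set $X\subseteq V$ in which every vertex has a successor, and $G[X]$ is the game induced on it. A \emph{Red-trap of $X$} is a subgame $Y\subseteq X$ with no edge from a red vertex of $Y$ to $X\setminus Y$. \emph{Blue-traps} are defined likewise. A Red-trap of a Red-trap of $X$ is a Red-trap of $X$. If $X$ is a Blue-trap of $V$, a strategy with which Red wins in $G[X]$ also wins in $G$ from the same vertices.

\begin{definition}[\cite{GPRT14}]
The \emph{trap-depth game} on $G$, with Red going first, starts from $Y_0=V$. In round $i\ge1$, Red chooses a Blue-trap $X_i\in\R$ of $Y_{i-1}$, and then Blue chooses a Red-trap $Y_i\notin\R$ of $X_i$. A player who cannot move loses.
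\end{definition}

We call $X_1$ a \emph{$k$-round opening} if, after playing it, Red can ensure that Blue loses in round $k$ or earlier. The \emph{trap-depth} of $G$ is the least $k$ for which one of the players, going first, has a $k$-round opening.

\begin{theorem}[\cite{GPRT14}]\label{gprt}
A player wins $G$ from some vertex if and only if that player wins the trap-depth game on $G$ when going first.
\end{theorem}

We use this theorem only in Corollary~\ref{whole}. For our induction it is convenient to drop the requirement that Red's moves belong to $\R$.

\begin{definition}
There are no \emph{$0$-cells}. For $k\ge1$, a subgame $X$ is a \emph{$k$-cell} if every Red-trap $Y$ of $X$ with $Y\notin\R$ has a Blue-trap that is a $(k-1)$-cell.
\end{definition}

Whether $X$ is a $k$-cell depends only on $G[X]$.

\begin{lemma}\label{cells}
Every $k$-round opening for Red is a $k$-cell, and every Red-trap of a $k$-cell is a $k$-cell.
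\end{lemma}
\begin{proof}
Let $X$ be a $k$-round opening and let $Y\notin\R$ be a Red-trap of $X$. Then $Y$ is a legal reply, so $k\ge2$ and Red has a $(k-1)$-round opening in $G[Y]$. By induction on $k$, this Blue-trap of $Y$ is a $(k-1)$-cell. The second statement holds because a Red-trap of a Red-trap is a Red-trap.
\end{proof}

\section{The Cost of Alternation}

\subsection{Main Theorems}

\begin{theorem}\label{main}
Let $X$ be a $k$-cell, and let $G[X]$ have $n$ vertices and $m$ edges. Then Red has a strategy with at most $(2k)^n5^m$ states that wins $G[X]$ from every vertex. If $k=1$, she also has one with fewer than $4^n$ states. In particular, if $X$ is a $k$-round opening, these strategies win $G$ from every vertex of $X$.
\end{theorem}

\begin{theorem}\label{lower}
\begin{enumerate}
\item For $k\ge2$ and $\ell\ge1$ there is a game with $k\ell+k+2$ vertices and $2k(\ell+1)$ edges in which $V$ is a $k$-round opening for Red, and she needs at least $(k\ell)!/(\ell!)^k$ states to win from any vertex.
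\item For $p\ge1$ there is a game with $2p+2$ vertices and $4p+1$ edges in which $V$ is a $1$-round opening for Red, and she needs at least $2^p$ states to win from any vertex.
\end{enumerate}
\end{theorem}

We have $(k\ell)!/(\ell!)^k\ge(k!)^\ell\ge(k/e)^{k\ell}$. So as $k,\ell\to\infty$, the two theorems show that the optimal memory for the games in (1) is $(1+o(1))\,n\log_2k$ bits.

\begin{corollary}\label{theta}
Let $\mu(m,k)$ be the least number of states that always suffices to win from a $k$-round opening in a game with at most $m$ edges. Then $\log\mu(m,k)=\Theta(m\log(k+1))$, uniformly for $m\ge16$ and $1\le k\le m$.
\end{corollary}
\begin{proof}
Since $n\le m$, Theorem~\ref{main} gives $\mu(m,k)\le(10k)^m$. For $k=1$ the lower bound is Theorem~\ref{lower}(2). For $k\ge2$, apply Theorem~\ref{lower}(1) with $k'=\min(k,\lfloor m/8\rfloor)\ge2$ and $\ell=\lfloor m/(2k')\rfloor-1$. Then $k'\ell\ge m/4$, so
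\[
\mu(m,k)\ge(k'!)^\ell\ge(k')^{k'\ell/2}\ge(k')^{m/8}.
\]
Finally, $k+1\le16k'\le(k')^5$.
\end{proof}

Trap-depth only sees the easiest part of a game: adding an isolated loop makes it equal to $1$. A statement about entire winning regions therefore needs a hypothesis on subgames.

\begin{corollary}\label{whole}
Let $G$ have $n$ vertices and $m$ edges, and suppose that every subgame of $G$ has trap-depth at most $k$. Then each player can win from their entire winning region with at most $(2k+2)^n5^m$ states.
\end{corollary}
\begin{proof}
Suppose Red's winning region $W$ is nonempty. It is a Blue-trap of $V$, and Red wins $G[W]$ from every vertex. If $Y$ is a Red-trap of $W$, the same strategy wins $G[Y]$ from every vertex. By Theorem~\ref{gprt}, Blue has no winning opening in $G[Y]$, so Red has a $k$-round opening there. By Lemma~\ref{cells}, $W$ is a $(k+1)$-cell, and Theorem~\ref{main} applies.
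\end{proof}

\subsection{Proof of Theorem~\ref{lower}(1)}

The game is a coarsening of the factorial example of \cite{DJW97}, which is essentially the case $\ell=1$. Blue moves from a vertex $z$ to one of $k\ell$ \emph{letters}. Each letter leads to the only red vertex $r$. From $r$, Red moves to one of the \emph{answers} $1,\dots,k$, and each answer leads back to $z$. A subgame consists of $z$, $r$, a nonempty set $A$ of letters and a nonempty set $C$ of answers. We denote it by $(A,C)$, and we put it in $\R$ if and only if
\[
\max C=\lceil|A|/\ell\rceil .
\]

The Red-traps of $(A,C)$ are the subgames $(A',C)$ with $A'\subseteq A$, and its Blue-traps are the subgames $(A,C')$ with $C'\subseteq C$. Red opens with $V$. Each reply by Blue must decrease the number $j=\lceil|A|/\ell\rceil$, and Red then cuts the answers down to $\{1,\dots,j\}$. Blue can reply at most $k-1$ times, so $V$ is a $k$-round opening.

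Now fix a strategy that wins from some vertex. The states in which its plays from that vertex can reach $z$ form an automaton that reads letters and outputs answers. Blue can reach any closed walk of this automaton and repeat it forever. So a closed walk with letter set $A$ and answer set $C$ has $(A,C)\in\R$.

We claim that a nonempty set $Q$ of these states that is closed under a set $A$ of $j\ell$ letters has at least $(j\ell)!/(\ell!)^j$ elements. This is clear for $j=1$. For $j\ge2$ and each $A'\subseteq A$ of size $(j-1)\ell$, choose a strongly connected component $Q_{A'}\subseteq Q$ of the $A'$-transitions that no such transition leaves. One closed walk uses all the $A'$-transitions of $Q_{A'}$, so their answers are at most $j-1$.

If $Q_{A'}$ met $Q_{A''}$ for some $A''\ne A'$, we could join the two walks. The result would have more than $(j-1)\ell$ letters and no answer above $j-1$, which is impossible. So the $\binom{j\ell}{\ell}$ sets $Q_{A'}$ are disjoint, and the claim follows by induction. Taking $j=k$ completes the proof. \qed

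\section{Strategies for Games of Small Trap-Depth}

We first treat $k=1$, which gives the bound $4^n$ and Theorem~\ref{lower}(2). We then construct the general strategy, prove that it wins, and count its states.

\subsection{$k=1$}\label{one}

Let $N_1,\dots,N_p$ be nonempty subsets of an $s$-element set $U$. A \emph{scheduler} is a deterministic finite automaton that, on reading $i\in\{1,\dots,p\}$, outputs an element of $N_i$ and updates its state. It is \emph{fair} if, whenever $i$ is read infinitely often, every element of $N_i$ is output infinitely often (not necessarily in response to $i$).

An \emph{orientation} is a choice of an element $t(i)\in N_i$ for each $i$. It defines a directed graph on $U$, with arcs from $t(i)$ to the other elements of $N_i$. It is \emph{acyclic} if this graph is acyclic, or equivalently if $U$ can be ordered so that each $t(i)$ is the first element of $N_i$. Acyclic orientations are known to index the vertices of the hypergraphic polytope \cite{BBM}, and the estimate in the next theorem comes from that point of view.

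\begin{theorem}\label{sched}
The least number of states of a fair scheduler for $N_1,\dots,N_p$ equals the number of acyclic orientations. This number is at most $\binom{s+p-1}{p}$.
\end{theorem}
\begin{proof}
\emph{The estimate.} Let $t$ be acyclic, and number $U$ so that $t(i)=\min N_i$ for all $i$. Then $t$ is the only orientation that minimizes $\sum_it(i)$. So it is determined by the multiset of its values, and there are $\binom{s+p-1}{p}$ multisets of size $p$.

\emph{The lower bound.} Fix a fair scheduler and an acyclic $t$, and write $U=\{1,\dots,s\}$ with $t(i)=\min N_i$. It suffices to find a state that answers every input $i$ with $t(i)$. Let $I_j=\{i:t(i)>j\}$, and let $Q_0$ be the set of reachable states. We construct nonempty sets $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_s$ such that $Q_j$ is closed under the inputs in $I_j$, and its states answer $j$ to every $i$ with $t(i)=j$.

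Given $Q_{j-1}$, consider its transitions with input in $I_{j-1}$ and output different from $j$. Let $Q_j$ be a strongly connected component that none of these transitions leaves. Inputs in $I_j$ never produce $j$, so $Q_j$ is closed under them. Suppose $t(i)=j$ and some state of $Q_j$ does not answer $i$ with $j$. That transition lies on a cycle that never outputs $j$, and repeating the cycle violates fairness. So $Q_j$ is as required, and any state of $Q_s$ answers according to $t$.

\emph{The upper bound.} The states are the acyclic orientations, and any of them may be initial. Give each $N_i$ a cyclic order and regard $t(i)$ as a pointer moving around it. In state $t$ the scheduler answers an input with the corresponding pointer. After outputting $w$, it revises all the pointers, in the order $i=1,\dots,p$, as follows.

Call $x\in N_i$ \emph{available} if the graph defined by the revised pointers $1,\dots,i-1$ has no path to $x$ from another element of $N_i$. If pointer $i$ is at $w$, move it one step. Then move it until it is at an available element, which may take no steps. The graph so far is acyclic, so an available element exists, and choosing one keeps the graph acyclic.

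Fix an infinite input and let $D$ be the set of elements output finitely often. We show by induction on $i$ that if $N_i$ meets $D$, then $t(i)$ is eventually constant and in $D$. This proves fairness, because such an $i$ cannot be read infinitely often.

Eventually, for each $j<i$, either $N_j$ avoids $D$ or $t(j)$ is a fixed element of $D$. From then on, in the graph defined by these pointers, the arcs that end in $D$ are fixed and start in $D$. They form an acyclic graph, so some $x\in N_i\cap D$ is available at every later step. After the last output of $x$, pointer $i$ can neither pass $x$ nor leave it, so it is eventually constant. If its final value $y$ were outside $D$, the next output of $y$ would move it to an element after $y$ and no later than $x$. Hence $y\in D$.
\end{proof}

Let $X$ be a $1$-cell with $n$ vertices, and let Red follow a fair scheduler for the successor sets of her vertices in $G[X]$. The vertices visited infinitely often then form a Red-trap of $X$, which belongs to $\R$. She uses at most $\binom{2n-1}{n}<4^n$ states, as claimed in Theorem~\ref{main}.

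Conversely, every family $N_1,\dots,N_p$ gives a game. Blue moves from a vertex $z$ to one of the red vertices $r_1,\dots,r_p$. From $r_i$ Red moves to an element of $N_i$, and each element of $U$ is a blue vertex leading back to $z$. Let $\R$ consist of the Red-traps of $V$, so that $V$ is a $1$-round opening. A winning strategy, observed at its visits to $z$, is a fair scheduler. For $U=\{0,\dots,p\}$ and $N_i=\{i-1,i\}$, all $2^p$ orientations are acyclic. This proves Theorem~\ref{lower}(2).

\subsection{The General Strategy}

Fix $k\ge1$ and a $k$-cell $X$. From now on all vertices and edges are those of $G[X]$. An \emph{inner cell} is a $(k-1)$-cell contained in $X$. We assume by induction that the strategy described below has been constructed for each inner cell $P$, and that it wins $G[P]$ from every vertex. For $k=1$ there are no inner cells.

Informally, Red marks the vertices that she would like to visit, and leads the token downhill until it meets a mark or stays in an inner cell. A visited mark is removed. Vertices that are left with nowhere to go are lifted above their neighbors of equal height and are marked again. Lifted vertices must climb slowly, so that they do not pass over an inner cell in which Red could have won.

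\subsubsection{Configurations}
A \emph{height function} $h:X\to\mathbb Z$ labels an edge $(u,w)$ as \emph{descending}, \emph{level} or \emph{ascending}, according as $h(w)$ is less than, equal to or greater than $h(u)$. An edge that is not level has a \emph{lower end} and an \emph{upper end}.

\begin{definition}
A \emph{configuration} consists of a labeling of the edges that arises from some height function, a set of \emph{marked} vertices, and a set of \emph{flagged} edges, none of which is level.
\end{definition}

The height function itself is not stored. A flag will record that the lower end of an edge was lifted more recently than its upper end.

The \emph{blocks} of a configuration are the connected components of the graph of level edges on $X$, with directions ignored. For each non-level edge, draw an arc from the block of its lower end to the block of its upper end. These arcs form an acyclic graph, and so they generate a partial order on blocks. As usual, $B'$ \emph{covers} $B$ if $B<B'$ and no block lies strictly between them. In that case some edge joins $B$ and $B'$, and contracting the two blocks creates no cycle. So if we make all edges between them level, the labeling still arises from a height function.

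\subsubsection{Plans}
An edge is \emph{safe for} a set $C\subseteq X$ if it is descending, or if it is level and ends in $C$.

\begin{definition}
A \emph{plan} for a configuration is a sequence $P_1,\dots,P_r$ of disjoint sets of unmarked vertices, called \emph{pieces}, with the following property. Let $C_i$ consist of the marked vertices together with $P_1\cup\dots\cup P_{i-1}$. Then each $P_i$ is assigned one of three types:
\begin{enumerate}
\item[(a)] a single red vertex with an outgoing edge that is safe for $C_i$;
\item[(b)] a single blue vertex all of whose outgoing edges are safe for $C_i$;
\item[(c)] an inner cell such that all edges inside it are level, and all edges leaving it from blue vertices are safe for $C_i$.
\end{enumerate}
The plan is \emph{maximal} if no further piece can be appended, and \emph{complete} if every unmarked vertex lies in a piece.
\end{definition}

\subsubsection{Updates}
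When the token leaves a marked vertex $v$, the configuration changes as follows. Every choice is made by a fixed rule.

\medskip
\noindent\textbf{Update$(v)$}
\begin{enumerate}
\item \emph{Unmark} $v$.
\item \emph{Merge.} While some block $B'$ covers a block $B$ and all edges between them are flagged, unflag these edges and make them level.
\item \emph{Plan.} Choose a maximal plan. Let $L$ be the set of unmarked vertices that lie in none of its pieces.
\item \emph{Lift.} Relabel each level edge with exactly one end in $L$ so that this end becomes its upper end. Mark all vertices of $L$.
\item \emph{Flag.} For each non-level edge: if its upper end is in $L$, unflag it; otherwise, if its lower end is in $L$, flag it.
\end{enumerate}
\medskip

We say that the vertices of $L$ are \emph{lifted}. If $h$ gives the labeling before step (4), then $2h+\mathbf 1_L$ gives the labeling after it. That step changes no descending edge and no edge with both ends outside $L$. Therefore the plan from step (3) is a complete plan for the new configuration.

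\subsubsection{Red's moves}
For each configuration that has a complete plan, fix one, together with a safe edge for each of its pieces of type (a). Initially all edges are level and all vertices are marked, so the empty plan is complete.

At a marked red vertex, Red takes a fixed arbitrary edge. In a piece of type (a) she takes the chosen safe edge. When the token enters a piece $P$ of type (c), or is in one just after an update, she starts the strategy for $P$ in its initial state. She follows that strategy until Blue leaves $P$, and then she discards its state. Since $P$ has no marked vertices, the configuration of $X$ does not change in the meantime.

\subsection{Correctness}

Fix a play consistent with this strategy, and let $Z$ be the set of vertices it visits infinitely often. We must show that $Z\in\R$. Throughout, marks and updates are those of $X$, and not those of the strategies for inner cells.

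\subsubsection{Finitely many updates}
If there are finitely many updates, then eventually the configuration is fixed and the token avoids marked vertices. Choose a height function $h$ for this configuration, and give $u\in P_i$ the rank $(h(u),i)$. A move inside a piece of type (c) preserves the rank. Every other move follows a safe edge to an unmarked vertex, and so decreases the rank lexicographically. Thus the token eventually stays in one piece of type (c), where Red follows a winning strategy. Hence $Z\in\R$.

From now on we assume that there are infinitely many updates. Let $M$ be the set of vertices lifted infinitely often, and let $S=X\setminus M$. We will show that $Z=M$, that $M$ is a Red-trap of $X$, and that no Blue-trap of $M$ is an inner cell. Since $X$ is a $k$-cell, these three facts give $Z\in\R$.

\subsubsection{Separation}
Call an edge \emph{crossing} if it has one end in $M$ and one in $S$, in either direction.

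\begin{lemma}\label{sep}
From some time on, every crossing edge is non-level and has its upper end in $M$.
\end{lemma}
\begin{proof}
Consider only times after the last update that lifts a vertex of $S$. Call a crossing edge \emph{good} if it is non-level, has its upper end in $M$, and is unflagged. A good edge stays good: step (2) changes only flagged edges, and step (5) cannot flag it because its lower end is not lifted.

Suppose that at some time a crossing edge is level or has its upper end in $M$. Merging preserves this property, so the edge becomes good when its end in $M$ is next lifted. Any other crossing edge always has its lower end in $M$. It is flagged when that end is next lifted, and it stays flagged. Call such an edge \emph{bad}. Eventually every crossing edge is permanently good or permanently bad.

Suppose there is a bad edge, and consider the end of step (2) in a later update. No crossing edge is level, so each block lies in $M$ or in $S$. The bad edge puts a block in $M$ below a block in $S$. Along a chain of covers between these blocks, some block $B\subseteq M$ is covered by a block $B'\subseteq S$. All edges between $B$ and $B'$ are bad, and hence flagged. So step (2) could not have ended.
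\end{proof}

Call a time \emph{late} if the conclusion of Lemma~\ref{sep} holds from then on, including during updates.

\begin{lemma}
We have $Z=M$, and this set is a Red-trap of $X$.
\end{lemma}
\begin{proof}
A vertex becomes marked exactly when it is lifted, only unmarked vertices are lifted, and a mark is removed only when the token leaves its vertex. So $M\subseteq Z$.

For the same reasons, each vertex of $S$ causes only finitely many updates. So eventually the token avoids the marked vertices of $S$. From an unmarked vertex it follows a level or descending edge, and at late times no such edge leads from $S$ to $M$. If the token were in $S$ at a sufficiently late time, it would therefore stay there and cause no more updates. Hence $Z=M$.

As $Z$ is the set of vertices recurring in a play, it is a subgame. Suppose a red vertex $v\in M$ has an edge to $S$. At late times this edge is descending. So whenever $v$ is unmarked, it lies in a piece of every maximal plan, since otherwise it could be appended with type (a). Then $v$ is never lifted again, contrary to $v\in M$.
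\end{proof}

\subsubsection{No inner cell is missed}

\begin{lemma}
No Blue-trap of $M$ is an inner cell.
\end{lemma}
\begin{proof}
Suppose that $K$ is both. Call a nonempty set $T\subseteq K$ a \emph{peak} if every edge of $G[K]$ starting in $T$ is descending, or is level and ends in $T$. This notion depends only on the labeling. A peak always exists: take the highest vertices of $K$ under any height function for the labeling.

We claim that, for a late update,
\begin{quote}
every peak $T'$ after the update is disjoint from $L$ and contains a set that was a peak before the update.
\end{quote}
This suffices. Take any finite run of consecutive late updates, choose a peak at its end, and apply the claim backwards. We obtain a nonempty subset of $K$ that none of these updates lifts. But $K\subseteq M$, so a long enough run lifts every vertex of $K$.

\emph{The peak is not lifted.} Suppose $T'\cap L\ne\emptyset$. Let $h$ give the labeling at step (3), and let $T$ be the set of vertices of $T'\cap L$ on which $h$ is largest. In this part of the proof, ``safe'' means safe for $X\setminus L$ at step (3). This is the notion that decides whether a piece can be appended to the chosen plan. Consider an edge $(u,w)$ with $u\in T$.
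\begin{itemize}
\item If $w\in K$ and the edge is level after lifting, then $w\in T'\cap L$ and $h(w)=h(u)$. So $w\in T$.
\item If $w\in K$ and the edge is descending after lifting, then before lifting it was descending, or it was level with $w\notin L$. So it is safe.
\item If $w\notin K$ and $u$ is blue, then $w\in S$, because $K$ is a Blue-trap of $M$. By Lemma~\ref{sep} the edge is descending, so it is safe.
\end{itemize}
Since $T'$ is a peak, the first two cases cover all $w\in K$.

The plan is maximal, so no red vertex of $T$ has a safe outgoing edge. Hence all its successors in $K$ lie in $T$. Likewise every blue vertex of $T$ has an outgoing edge that is not safe, and this edge ends in $T$. Thus $T$ is a Red-trap of $K$, and by Lemma~\ref{cells} it is an inner cell. The edges inside $T$ are level, and the edges leaving it from blue vertices are safe. So $T$ can be appended with type (c), contradicting maximality. Therefore $T'\cap L=\emptyset$.

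\emph{The peak contains an earlier peak.} If step (4) relabels an edge that starts outside $L$, it makes that edge ascending. So it relabels no edge of $G[K]$ starting in $T'$, and $T'$ was already a peak at the end of step (2).

Let $h_0$ give the labeling before the update, and let $T_0$ be the set of vertices of $T'$ on which $h_0$ is largest. Consider an edge of $G[K]$ starting in $T_0$. Merging only makes edges level, so if this edge is descending after step (2), it was descending before. Otherwise it ends in $T'$. Then, by the choice of $T_0$, under $h_0$ it is descending, or it is level and ends in $T_0$. So $T_0$ was a peak before the update, and the claim is proved.
\end{proof}

This shows that the strategy wins $G[X]$ from every vertex.

\subsection{Number of States}

Unwinding the recursion, a state is a stack
\[
(X_1,c_1),\dots,(X_j,c_j),\qquad 1\le j\le k.
\]
Here $X_1=X$, each $c_i$ is a configuration of $X_i$, and $X_{i+1}$ is a piece of type (c) in the plan for $c_i$. Let $d(v)$ be the largest $i$ with $v\in X_i$. The function $d:X\to\{1,\dots,k\}$ determines $j$ and all the sets $X_i$.

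In $c_i$, the vertices of $X_{i+1}$ are unmarked, and the edges inside $X_{i+1}$ are level and unflagged. So a vertex $v$ can be marked only in $c_{d(v)}$. Similarly, an edge $(u,w)$ can be non-level only in $c_{\min(d(u),d(w))}$. There it has five possible conditions: it is level, or it has one of two slopes, with or without a flag. The number of states is therefore at most $k^n2^n5^m$.

The last sentence of Theorem~\ref{main} follows from Lemma~\ref{cells}, since an opening is a Blue-trap of $V$. This completes the proof. \qed

\section{Summary and Critical Remarks}

A $k$-round opening in a game with $m$ edges can be converted into a strategy with $O(m\log(k+1))$ bits of memory that wins from that opening, and for $k\le m$ this is optimal up to a constant factor. For $k=1$, twice as many bits as there are vertices suffice.

The closest earlier result is that of \cite{DJW97}, which computes from the Zielonka tree \cite{Z98} of a winning condition the memory needed on the worst graph for that condition. Versions for randomized strategies and for chromatic memory are due to Horn \cite{H09} and Casares \cite{C22}. Hausmann, Jurdzi\'nski and Piterman \cite{HJP26} give algorithms whose strategies meet the bound of \cite{DJW97}. These results concern the condition alone, whereas trap-depth also depends on the graph and on who owns its vertices.

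The difference is already large at depth one. Take the game of Section~\ref{one} for $p$ disjoint pairs. It has $5p$ edges and can be won with $2^p$ states. From a Red-trap containing $q\ge2$ of the vertices $r_i$, there are $2q$ ways to leave $\R$ by deleting a successor of one of them, and deleting that $r_i$ as well returns to $\R$. The formula of \cite{DJW97} adds up these choices, so it gives at least $p!$.

Some of our ingredients have precedents. Storing a height function through the directions of the edges comes from link-reversal routing \cite{GB81}, and Chandy and Misra \cite{CM84} used acyclic orientations of a graph to resolve conflicts fairly. An exponential lower bound like Theorem~\ref{lower}(2) appears in \cite{HPSS}, for the stronger kind of fairness in which every designated edge out of a recurring vertex must itself recur.

Our bounds count states and say nothing about the time needed to compute a move. An update has to recognize inner cells, and the cost of this depends on how $\R$ is presented. Also, for $k\ge2$ Theorem~\ref{main} improves on $n!$ only for fairly sparse graphs. Corollary~\ref{theta} settles the worst case in terms of edges, but in terms of vertices alone we have settled it only for $k=1$.

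\begin{problem}
Is there a constant $C$ such that, in every Muller game on $n$ vertices, Red can win from a $k$-round opening with at most $(Ck)^n$ states?
\end{problem}

\begin{thebibliography}{99}

\bibitem{BBM} C. Benedetti, N. Bergeron and J. Machacek, \emph{Hypergraphic polytopes: combinatorial properties and antipode}, arXiv:1712.08848.

\bibitem{C22} A. Casares, \emph{On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions}, CSL 2022; arXiv:2105.12009.

\bibitem{CM84} K. M. Chandy and J. Misra, \emph{The drinking philosophers problem}, ACM Trans. Program. Lang. Syst. 6 (1984), 632--646.

\bibitem{DJW97} S. Dziembowski, M. Jurdzi\'nski and I. Walukiewicz, \emph{How much memory is needed to win infinite games?}, LICS 1997, 99--110.

\bibitem{FP83} M. J. Fischer and M. S. Paterson, \emph{Storage requirements for fair scheduling}, Inform. Process. Lett. 17 (1983), 249--250.

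\bibitem{GB81} E. Gafni and D. Bertsekas, \emph{Distributed algorithms for generating loop-free routes in networks with frequently changing topology}, IEEE Trans. Commun. 29 (1981), 11--18.

\bibitem{GPRT14} A. Grinshpun, P. Phalitnonkiat, S. Rubin and A. Tarfulea, \emph{Alternating traps in Muller and parity games}, Theoret. Comput. Sci. 521 (2014), 73--91; arXiv:1303.3777.

\bibitem{GH82} Y. Gurevich and L. Harrington, \emph{Trees, automata, and games}, STOC 1982, 60--65.

\bibitem{HJP26} D. Hausmann, M. Jurdzi\'nski and N. Piterman, \emph{Solving Streett and Emerson-Lei games with universal trees}, arXiv:2608.16500.

\bibitem{HPSS} D. Hausmann, N. Piterman, I. Sa\u{g}lam and A.-K. Schmuck, \emph{Doubly fair parity games}, arXiv:2310.13612.

\bibitem{H09} F. Horn, \emph{Random fruits on the Zielonka tree}, STACS 2009; arXiv:0902.2736.

\bibitem{Z98} W. Zielonka, \emph{Infinite games on finitely coloured graphs with applications to automata on infinite trees}, Theoret. Comput. Sci. 200 (1998), 135--183.

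\end{thebibliography}

\end{document}
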